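# OPTIMAL RADIUS OF CONVERGENCE OF EXPLICIT ITERATIONS FOR OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct interpolatory iterations for an entire operator $F$ have a radius of convergence which tends to infinity with their order, but each step solves a polynomial operator equation. We ask whether *explicit* iterations can do the same. These are built from holomorphic operations such as evaluation of derivatives, complex arithmetic and solution of linear equations, without complex conjugation.

For one equation they can. In a complex Hilbert space of dimension at least two they cannot, in the worst case, whatever their order and information, even for entire operators with exactly one zero. Let $\Gamma$ be the initial error and let $A$ bound $\|F'(\alpha)^{-1}F''/2\|$ within distance $\Gamma$ of the zero $\alpha$. The threshold for explicit iterations is $A\Gamma=1/2$, which damped Newton iteration already reaches. In infinite dimension this holds for quadratic operators, and beyond $A\Gamma=1$ no bounded number of arbitrary tests removes the obstruction.

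## 1. INTRODUCTION

We are concerned with the largest ball from which an iteration can be guaranteed to find a simple zero $\alpha$ of an analytic operator $F$ in dimension $N$.

The interpolatory iteration $I_n$ takes as its next iterate a zero of the Taylor polynomial of degree $n-1$. Traub and Woźniakowski [76] proved that it has a "type of global convergence". Its radius of convergence grows at least like $n^{1/\rho}$ if $F$ is entire of growth order $\rho$, and is asymptotically at least $R/2$ if $F$ is analytic in a ball of radius $R$. The price is a polynomial operator equation at every step. Their Remarks 2.1 and 2.3 mention two ways to avoid it: inverse interpolation, and a fixed number of Newton steps on the polynomial. For $N=1$ the rational iterations of König [1884] avoid it and keep the large radius. The question is whether anything of this kind exists for systems.

We prove that it does not. Let $N\ge2$, and define $A_2(\Gamma)$ by (2.1) below.

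- There is a compact family of entire operators of arbitrarily small growth order, each with exactly one zero, on which no explicit formula reduces the worst-case error below its initial value $\Gamma$. The family can be chosen with $A_2(\Gamma)\Gamma$ as close to $1/2$ as we please (Theorem 3.1). Below $1/2$, damped Newton iteration converges (Theorem 3.2).
- A choice among fewer than $N$ formulas does not restore global convergence (Theorem 3.1). For $N\geq3$, neither does injectivity of $F$ (Theorem 3.3).
- Suppose the zero is unique in a ball of radius $R$ on which $A_2\le A$, with $AR\ge\sqrt2$. For $N=\infty$ the optimal radius of explicit iterations is exactly $1/(2A)$, whatever $R$ is. For finite $N$ it is at most $(AR)^{2^{1-N}}/(\sqrt2A)$ (Theorem 3.5).
- For $N=\infty$ there is a bounded class of quadratic operators, each with exactly one zero, on which no explicit iteration with finitely many branches per step converges uniformly (Theorem 3.4). On this class $I_3$ is exact in one step.

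Without uniqueness of the zero the bound $1/2$ is trivial: start midway between the zeros of $\xi^2-1$. The point is that it persists when the zero is unique and $I_n$ finds it. Our bounds are worst-case bounds for deterministic methods. Section 4 shows that both $N\ge2$ and the absence of conjugation are necessary.

Sharp radii have been known for particular methods, such as $1/(3A)$ for Newton iteration; see Rheinboldt [78] and Traub and Woźniakowski [79]. Wasilkowski [80] ruled out global convergence of stationary iterations using a fixed finite amount of linear information. Jang and Ryu [26] gave high-dimensional lower bounds for fixed point iterations using derivatives of any fixed order. Those are limits on information, whereas our families defeat any amount of it.

The closest result in spirit is that of McMullen [87]: no rational iteration in one variable is generally convergent for polynomials of degree four or more. Shub and Smale [86] showed that conjugation removes his obstruction. In several variables, general convergence has been disproved for particular methods by Reinke, Schleicher and Stoll [23] and by Grabbel, Srkalovic and Schleicher [26]. Smale [87] bounded the number of tests needed to find all zeros of a polynomial, using the absence of a continuous solution map. In our families the solution is locally constant. The obstruction comes instead from the Hartogs continuity principle, and we know of no earlier use of it to bound a radius of convergence.

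## 2. EXPLICIT ITERATIONS

Let $H$ be $\mathbb C^N$ with the Euclidean norm, or complex $\ell^2$ if $N=\infty$. Let $\mathcal E$ be the space of entire maps $F:H\to H$ which are bounded on bounded sets, with the topology of uniform convergence on bounded sets. A zero $\alpha$ is simple if $F'(\alpha)$ has a bounded inverse. We write $\mathcal U$ for the set of $F\in\mathcal E$ which have exactly one zero $\alpha$ in $H$, this zero being simple. Put

$$A_2(\Gamma)=\sup_{\|x-\alpha\|\le\Gamma}\Big\|F'(\alpha)^{-1}\frac{F''(x)}2\Big\|.\tag{2.1}$$

Call an open subset $U$ of a complex Banach space *admissible* if there is a continuous $p:U\to\mathbb R$ which is plurisubharmonic (subharmonic on every holomorphic disc) and tends to $+\infty$ at every boundary point of $U$.

**Definition 2.1**

An *explicit formula* $\varphi$ is a finite list of instructions

$$u_0=x_0,\qquad u_r=g_r(F;u_0,\dots,u_{r-1})\quad(r=1,\dots,m),\qquad\varphi(F,x_0)=u_m.$$

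Here $u_r$ lies in a complex Banach space $E_r$, and $E_0=E_m=H$. The map $g_r:\mathcal E\times U_r\to E_r$ is continuous and is holomorphic on finite-dimensional affine slices, where $U_r\subset E_0\times\dots\times E_{r-1}$ is admissible. The formula *breaks down* if the argument of some $g_r$ is not in $U_r$. It *finds $\alpha$ within $\delta$* if it does not break down and $\|u_m-\alpha\|<\delta$.

An iteration is *explicit* if each iterate is given by an explicit formula in $F$ and $x_0$. ■

**Remark 2.1**

The following instructions are allowed.

(a) Evaluation of $F^{(j)}$ at any computed point, any continuous linear information on $F$, and sums and bounded multilinear products. Here $U$ is the whole space and $p=0$.

(b) Inversion of a linear operator $T$, with $p=\|T^{-1}\|$.

(c) Any holomorphic function on an open set $U\subsetneq\mathbb C$, such as a reciprocal or a principal root, with $p=1/\operatorname{dist}(\cdot,\partial U)$.

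(d) The zero $a$ of least modulus of a scalar polynomial $w$ of degree at most $n$, where this zero is unique and simple. Write $w(z)=(z-a)q(z)$ and take $p=|a|+\max_{|\zeta|\le1}|q(a\zeta)|^{-1}$. If $p$ is bounded along a convergent sequence of polynomials, then $a$ and $q$ converge along a subsequence, and the limit polynomial again belongs to $U$.

Explicit formulas are closed under composition. Thus the Newton, Chebyshev, Halley, inverse interpolatory and interpolatory-Newton iterations are explicit. Multipoint steps, memory and nonstationarity are allowed. By (d), even the scalar $I_n$ with the nearest-zero rule may be used as a subroutine. Conjugation, adjoints and norms are not among the instructions. We shall, however, allow them in tests which choose among finitely many formulas. ■

Let $D=\{t\in\mathbb C^k:\|t\|_\infty<1\}$. We need a maximum principle from the theory of $q$-plurisubharmonic functions; see Hunt and Murray [78] and Słodkowski [84]. We include a proof.

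**Lemma 2.1**

Let $\psi_1,\dots,\psi_k:\overline D\to(-\infty,+\infty]$ be continuous, each plurisubharmonic on the part of $D$ where it is finite. If $\psi=\min_i\psi_i$ is finite on $\overline D$, then $\psi\le\max_{\partial D}\psi$.

**Proof**

Otherwise $\psi+2\epsilon\|t\|^2$ attains its maximum at some $t_0\in D$ for a small $\epsilon>0$. Put $\theta(t)=2\epsilon\|t\|^2-\epsilon\|t-t_0\|^2$. Then $\psi+\theta$ has a strict maximum at $t_0$.

Discard the indices with $\psi_i(t_0)>\psi(t_0)$. Near $t_0$ the remaining functions are finite and their minimum is $\psi$. By convolution, approximate them uniformly on a small closed ball about $t_0$ by smooth plurisubharmonic functions $\tilde\psi_i$. Put $\chi_i=\tilde\psi_i+\theta$. If the approximation is close, $\min_i\chi_i$ has a local maximum at an interior point $t_1$ of the ball.

Discard indices again, so that $\chi_1,\dots,\chi_l$ remain, $l\le k$, all with the same value $c$ at $t_1$. Taylor's formula gives

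$$\chi_i(t_1+v)\ge c+\operatorname{Re}P_i(v)+\epsilon\|v\|^2+o(\|v\|^2),$$

where the $P_i$ are holomorphic polynomials with $P_i(0)=0$. The set $P_1=\dots=P_l$ is defined by at most $k-1$ equations, so it contains a nonconstant holomorphic disc through $0$. On this disc $P_1$ is either zero or an open map. Hence the disc contains arbitrarily small $v\ne0$ with $\operatorname{Re}P_i(v)\ge0$ for all $i$. At such points every $\chi_i$ exceeds $c$, a contradiction. ■

By a *deformation* we mean a continuous map $(s,t)\mapsto F_{s,t}$ from $[0,1]\times\overline D$ to $\mathcal E$ which is affine in $t$. Define the compact set

$$\Sigma=(\{0\}\times\overline D)\cup([0,1]\times\partial D).$$

The point $(1,0)$ is not in $\Sigma$. The next theorem is our basic tool.

**Theorem 2.1**

Let $F^j_{s,t}$, $j=0,\dots,k$, be deformations with $t\in\overline D\subset\mathbb C^k$, and suppose that

$$F^0_{1,0}=F^1_{1,0}=\dots=F^k_{1,0}.\tag{2.2}$$

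Let $\alpha_0,\dots,\alpha_k\in H$ have mutual distances at least $2\delta>0$. Then for any $x_0$ and any $k$ explicit formulas there exist $j$ and $(s,t)\in\Sigma$ such that none of the formulas, applied to $(F^j_{s,t},x_0)$, finds $\alpha_j$ within $\delta$.

**Proof**

Suppose not, and fix $j$. Run the $i$th formula on $(F^j_{s,t},x_0)$. By induction on $r$, the set of $(s,t)$ for which the first $r$ instructions can be executed is relatively open. On it, $u_0,\dots,u_r$ are continuous, and holomorphic in $t\in D$.

Let $p_r$ be the function which makes $U_r$ admissible. If the formula finds $\alpha_j$ within $\delta$, put

$$\psi_i(s,t)=\max\Big\{\max_rp_r(u_0,\dots,u_{r-1}),\ \frac1{\delta-\|u_m-\alpha_j\|}\Big\}.$$

Otherwise put $\psi_i(s,t)=+\infty$. Where it is finite, $\psi_i$ is continuous, and plurisubharmonic in $t$.

It is also continuous where it is infinite. Indeed, approach such a point through points where $\psi_i$ is finite. If the first breakdown at the limit point occurs at instruction $r$, then the arguments of $g_r$ converge to a point of $\partial U_r$, and $p_r\to+\infty$. If there is no breakdown, the last term tends to $+\infty$.

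By assumption $\psi=\min_i\psi_i$ is finite on $\Sigma$, so $\psi\le c$ there for some $c$. Let $S$ be the set of $s$ for which $\psi(s,\cdot)$ is finite on $\overline D$. It contains $0$ and is open in $[0,1]$. For $s\in S$, Lemma 2.1 gives $\psi(s,\cdot)\le c$, so $S$ is closed. Hence $S=[0,1]$ and $\psi(1,0)<\infty$.

Thus for every $j$ some formula, applied to the common operator (2.2), finds $\alpha_j$ within $\delta$. There are $k$ formulas and $k+1$ disjoint balls, which is impossible. ■

We shall arrange that $\alpha_j$ is the only zero of $F^j_{s,t}$ for $(s,t)\in\Sigma$, while the operator (2.2) vanishes at all the $\alpha_j$. That operator is not one of our problems, but formulas which solve our problems are forced to find each of its zeros.

## 3. BALL OF CONVERGENCE OF EXPLICIT ITERATIONS

We treat in turn (i) operators with one zero in the whole space and prescribed growth, and (ii) operators with one zero and a prescribed bound on $A_2$ in a ball of radius $R$.

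### Case (i). Entire operators

As in Traub and Woźniakowski [76], $F$ has growth order $\rho$ and type $\tau$ if, for some $M$,

$$\frac{\|F^{(i)}(\alpha)\|}{i!}\le M\Big(\frac{\tau^i}{i!}\Big)^{1/\rho},\qquad i=0,1,\dots.\tag{3.1}$$

We remove unwanted zeros by composing with a Fatou–Bieberbach map. Write points of $\mathbb C\times\mathbb C^k$ as $(\xi,y)$ and put

$$V_L=\{(\xi,y):\|y\|_\infty\ge\max(|\xi|,2L)\}.$$

The following construction is classical. It uses a shift-like automorphism as in Bedford and Pambuccian [98].

**Lemma 3.1**

For every $\rho>0$ there is a biholomorphic map $\Psi$ from $\mathbb C^{k+1}$ onto a domain disjoint from $V_1$ such that $\Psi(0)=0$, $\Psi'(0)=I$ and

$$\|\Psi(x)\|\le K\exp(K\|x\|^{\rho'})\tag{3.2}$$

for some $K$ and some $0<\rho'<\rho$.

**Proof**

Let $0<\lambda\le1/2$ and

$$h(\xi,y)=(\lambda y_1,\ y_1^2+\lambda y_2,\ \dots,\ y_{k-1}^2+\lambda y_k,\ y_k^2+\lambda\xi).$$

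Solving successively for $y_1,\dots,y_k,\xi$ shows that $h$ has a polynomial inverse of degree $d=2^k$. The matrix $\Lambda=h'(0)$ is $\lambda$ times a permutation matrix.

We use Theorem 9.1 of Rosay and Rudin [88]. It states that if an automorphism $h$ fixes $0$ and the eigenvalues of $\Lambda=h'(0)$ satisfy $\max|\lambda_i|^2<\min|\lambda_i|$, then $\Lambda^{-n}h^n$ converges locally uniformly on the basin $\Omega$ of $0$ to a biholomorphic map of $\Omega$ onto the whole space. Let $\Psi$ be the inverse of this map. Then $\Psi(0)=0$, $\Psi'(0)=I$, and $\Psi(x)=h^{-1}(\Psi(\Lambda x))$.

If $(\xi,y)\in V_1$ and $m=\|y\|_\infty$, then the $y$-part of $h(\xi,y)$ has maximum norm at least $m^2-m/2\ge3m/2$. Its $\xi$-part has modulus at most $m/2$. Hence $h(V_1)\subset V_1$, and $V_1$ is disjoint from $\Omega$.

Finally, $M(r)=\max(2,\sup_{\|x\|\le r}\|\Psi(x)\|)$ satisfies $M(r)\le K_1M(\lambda r)^d$ for some $K_1\geq1$. Thus $\log(K_1M(r))\le d\log(K_1M(\lambda r))$. This gives (3.2) with $\rho'=\log d/\log(1/\lambda)$, which is less than $\rho$ for small $\lambda$. ■

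Put $\Psi_L(x)=L\Psi(x/L)$. Its range misses $V_L$. As $L\to\infty$, both $\Psi_L$ and $\Psi_L^{-1}$ tend to the identity uniformly on bounded sets; the latter is defined on any given bounded set for large $L$.

**Theorem 3.1**

Let $1\le k<N\le\infty$, with $k$ finite, and let $\rho,\tau,\Gamma>0$. There are $\delta>0$ and a compact family $\mathcal K\subset\mathcal U$, whose members satisfy $\|\alpha\|\le\Gamma$ and (3.1) with a common $M$, such that the following holds.

(3.3) For any $k$ explicit formulas there is $F\in\mathcal K$ for which none of them, started at $x_0=0$, finds $\alpha$ within $\delta$.

If $k=1$ and $\epsilon>0$, we can arrange that all $F\in\mathcal K$ satisfy

$$\|\alpha\|=\delta=\Gamma,\qquad A_2(\Gamma)\,\Gamma<\tfrac12+\epsilon.\tag{3.4}$$

**Proof**

We work in $\mathbb C\times\mathbb C^k$ and let every operator act as the identity on the remaining coordinates of $H$. Let $f(\xi)=\xi^{k+1}-1$. Let $a_0,\dots,a_k$ be its zeros, and let $\mu\le2$ be the least distance between them. For an integer $L\ge2$ define

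$$G^j_{s,t}(\xi,y)=\Big(\frac{f(a_j+s\zeta)}s,\ \ y-2L\Big(\frac\zeta\mu\Big)^Lt\Big),\qquad\zeta=\xi-a_j.$$

The first component is a polynomial in $s$ and $\zeta$, equal to $f'(a_j)\zeta$ at $s=0$. The point $(a_j,0)$ is always a simple zero, and for $s=0$ it is the only zero.

For $s>0$, any other zero has $\zeta=(a_l-a_j)/s$ with $l\ne j$. Then $\sigma=|\zeta|/\mu\ge1$ and $|\xi|\le1+2\sigma\le3\sigma$. If $t\in\partial D$, this zero satisfies

$$\|y\|_\infty=2L\sigma^L\ge\max(|\xi|,2L),$$

so it lies in $V_L$.

Take $L$ so large that all the points $(a_j,0)$ lie in the range of $\Psi_L$. Put

$$F^j_{s,t}=G^j_{s,t}\circ\Psi_L,\qquad\alpha_j=\Psi_L^{-1}(a_j,0).$$

For $(s,t)\in\Sigma$ the operator $F^j_{s,t}$ has the simple zero $\alpha_j$ and no other zero. Also $G^j_{1,0}(\xi,y)=(f(\xi),y)$ for every $j$, so (2.2) holds.

Translate and dilate the variable so that the $\alpha_j$ have mean $0$ and $\max_j\|\alpha_j\|=\Gamma$. Let $\mathcal K=\{F^j_{s,t}:0\le j\le k,\ (s,t)\in\Sigma\}$, and let $\delta$ be half the least distance between the $\alpha_j$. Theorem 2.1 gives (3.3).

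The members of $\mathcal K$ satisfy (3.2) with a common new constant. Cauchy's estimate on the ball of radius $i^{1/\rho'}$ about $\alpha$, followed by polarization, gives $\|F^{(i)}(\alpha)\|/i!\le K_2^{\,i}\,i^{-i/\rho'}$ for $i\ge1$. Since $\rho'<\rho$, this implies (3.1).

Now let $k=1$. The normalization gives $\|\alpha_j\|=\delta=\Gamma$. The product $A_2(\Gamma)\Gamma$ is unchanged by translation and dilation, so we compute it in the original variable, with $\Gamma_L=\|\alpha_0-\alpha_1\|/2$ in place of $\Gamma$.

Here $a_j=\pm1$ and $\mu=2$. For $|\zeta|\le3/2$ the term containing $t$ is at most $2L(3/4)^L$. Hence, as $L\to\infty$,

$$F^j_{s,t}(\xi,y)\to(2a_j\zeta+s\zeta^2,\ y)$$

uniformly in $s,t$ and on the ball of radius $5/4$ about $(a_j,0)$. Derivatives converge on smaller balls. Moreover $\alpha_j\to(a_j,0)$ and $\Gamma_L\to1$. Therefore $A_2(\Gamma_L)\Gamma_L\to s/2$ uniformly, and (3.4) holds for large $L$. ■

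**Remark 3.1**

The family $\mathcal K$ is chosen before the formulas. By (3.4), every iterate of every explicit iteration either breaks down somewhere on $\mathcal K$ or has worst-case error at least that of $x_0$. By (3.3), a program with explicit instructions and arbitrary tests must have more than $k$ computational paths in order to solve these problems. For finite $N$ we may take $k=N-1$.

In contrast, a single step of $I_n$ solves them to any accuracy when $n$ is large. To see this for finite $N$, note that the Taylor polynomials at $x_0$ converge to $F$ on bounded sets, uniformly over $\mathcal K$. By Rouché's theorem they eventually have a zero near $\alpha$, and by compactness they have no zero elsewhere in a fixed large ball. So the zero nearest to $x_0$ tends to $\alpha$, uniformly over $\mathcal K$. ■

For stationary iterations, failure occurs on a single problem. Call $\alpha$ *attracting* for $\varphi$ if $\varphi(F,\alpha)=\alpha$ and the derivative of $\varphi(F,\cdot)$ at $\alpha$ has spectral radius less than one. This holds for every iteration of order greater than one.

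**Corollary 3.1**

Let $2\le N<\infty$ and let $\mathcal K$ satisfy (3.3) and (3.4) as constructed above. Let $x_{i+1}=\varphi(F,x_i)$, where $\varphi$ is an explicit formula for which $\alpha$ is attracting for each $F\in\mathcal K$. Then for some $F\in\mathcal K$ the iteration from $x_0=0$ breaks down or fails to converge to $\alpha$. Its radius of convergence for this $F$ is therefore at most $\Gamma$.

**Proof**

Suppose it converges for all $F\in\mathcal K$, and fix $F_0\in\mathcal K$. In a suitable norm there is a closed ball $Q$ about $\alpha$, contained in $\{\|x-\alpha\|<\Gamma\}$, which $\varphi(F_0,\cdot)$ maps into the interior of $Q$. Some iterate for $F_0$ lies in that interior.

Both statements persist for $F\in\mathcal K$ near $F_0$, and $\alpha$ is locally constant on $\mathcal K$. For such $F$ all later iterates lie in $Q$. By compactness, a single iterate $x_i$ finds $\alpha$ within $\Gamma$ for every $F\in\mathcal K$. This contradicts Theorem 3.1. ■

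The constant $1/2$ in (3.4) cannot be lowered. This follows from an elementary estimate for damped Newton iteration, for which we claim no novelty.

**Theorem 3.2**

Let $F$ be analytic on a neighborhood of $J=\{x:\|x-\alpha\|\le\Gamma\}$, and let $A_2(\Gamma)\Gamma\le c<1/2$. Put $\kappa=c/(1-c)<1$. For $x_0\in J$ the iteration

$$x_{i+1}=x_i-(1-\kappa^2)F'(x_i)^{-1}F(x_i)$$

is well defined, and $\|x_i-\alpha\|\le\kappa^i\|x_0-\alpha\|$.

**Proof**

We may assume $F'(\alpha)=I$. Let $x\in J$, $e=x-\alpha$ and $T=\int_0^1F'(\alpha+\theta e)\,d\theta$. Then $F(x)=Te$ and

$$\|F'(x)-I\|\le2c<1,\qquad\|T-I\|\le c,\qquad\|F'(x)-T\|\le c.$$

The vector $v=F'(x)^{-1}F(x)$ satisfies $T(e-v)=(F'(x)-T)v$, so $\|e-v\|\le\kappa\|v\|$. With $\beta=1-\kappa^2$ we get

$$\|e-\beta v\|^2=(1-\beta)\|e\|^2+\beta\|e-v\|^2-\beta(1-\beta)\|v\|^2\le\kappa^2\|e\|^2.\qquad■$$

One might attribute the failure in Theorem 3.1 to singular Jacobians, or to multiple solutions of other equations $F(x)=b$. In dimension three or more, both can be excluded.

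**Theorem 3.3**

Let $3\le N\le\infty$ and $\Gamma>0$. There is a compact family in $\mathcal U$ of injective operators with everywhere invertible derivative and $\|\alpha\|=\Gamma$, such that no explicit formula started at $0$ finds $\alpha$ within $\Gamma$ for all of them.

**Proof**

Use $\Psi_L$ on $\mathbb C\times\mathbb C^2$, with $L\ge2$, and a scalar parameter $t$. Let $a_0=0$, $a_1=2\pi\sqrt{-1}$ and

$$G^j_{s,t}(\xi,y)=\Big(\frac{e^{s\zeta}-1}s,\ y_1-2Lt\zeta,\ y_2-2Lt\zeta^2\Big),\qquad\zeta=\xi-a_j.$$

The first component is $\zeta$ at $s=0$. The derivative is always invertible, and $G^j_{1,0}=(e^\xi-1,y)$ for both $j$. We claim that for $(s,t)\in\Sigma$ the map $G^j_{s,t}$ is injective outside $V_L$. This is clear for $s=0$.

Let $s>0$ and $|t|=1$, and suppose that distinct points $(\xi,y)$, $(\xi',y')$ outside $V_L$ have the same image. Then $\zeta\neq\zeta'$, so $|\zeta-\zeta'|\ge2\pi$. With $m=\max(|\zeta|,|\zeta'|,2\pi)$ we have

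$$\|y-y'\|_\infty=2L|\zeta-\zeta'|\max(1,|\zeta+\zeta'|)\ge2L\max(|\zeta-\zeta'|,|\zeta+\zeta'|)\ge2Lm.$$

But $\|y\|_\infty<\max(|\xi|,2L)\le Lm$, and likewise for $y'$. This contradiction proves the claim.

For large $L$ put $F^j_{s,t}=G^j_{s,t}\circ\Psi_L$ and $\alpha_j=\Psi_L^{-1}(a_j,0)$. Extend and normalize as in the proof of Theorem 3.1, and apply Theorem 2.1 with $k=1$. ■

### Case (ii). Operators with a bounded second derivative

We begin with infinite dimension, where quadratic operators suffice. For $\epsilon>0$ let $\mathcal Q_\epsilon$ consist of the polynomial operators $F\in\mathcal U$ on $\ell^2$ of degree at most two with

$$\|\alpha\|\le1,\qquad F'(\alpha)\text{ unitary},\qquad\|F''/2\|\le1+\epsilon.$$

We shall use the fact that a symmetric bilinear map $B$ on a Hilbert space has the same norm as $Q(x)=B(x,x)$. This follows from $4B(x,y)=Q(x+y)-Q(x-y)$ and the parallelogram law.

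**Theorem 3.4**

Let $N=\infty$ and $\epsilon>0$.

(a) For any finite number of explicit formulas there is $F\in\mathcal Q_\epsilon$ for which none of them, started at $0$, finds $\alpha$ within $1/2$.

(b) There is $x_0$ such that, for any single explicit formula, some $F\in\mathcal Q_\epsilon$ has $\|x_0-\alpha\|=1/2$ and the formula does not find $\alpha$ within $1/2$.

**Proof**

Let $k$ be the number of formulas. Identify $H$ with $\mathbb C^k\oplus(\ell^2)^{k\times k}$, with points $(\xi,w)$, where $w=(w^{il})_{1\le i,l\le k}$. Let $S$ be the right shift on $\ell^2$ and $e$ the first basis vector. Choose $\eta>0$ with $1+k\eta^2\le(1+\epsilon)^2$.

For $j=0,\dots,k$ put $z_i=1-\xi_i$ if $i=j$, and $z_i=\xi_i$ otherwise. Let $\alpha_j$ be the point $z=0$, $w=0$. Thus $\alpha_0=0$ and $\alpha_1,\dots,\alpha_k$ are orthonormal. Define

$$F^j_{s,t}(\xi,w)=\Big((z_i-sz_i^2)_i,\ \ \big(w^{il}-t_lz_i(Sw^{il}+\eta z_ie)\big)_{i,l}\Big).$$

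Since $z_i-z_i^2=\xi_i-\xi_i^2$, condition (2.2) holds. The derivative at the zero $\alpha_j$ is unitary. As $e$ is orthogonal to the range of $S$, the quadratic part $Q$ of $F^j_{s,t}$ satisfies

$$\|Q(z,w)\|^2\le(1+k\eta^2)\sum_i|z_i|^4+\sum_{i,l}|z_i|^2\|w^{il}\|^2\le(1+\epsilon)^2(\|z\|^2+\|w\|^2)^2.$$

Let $(s,t)\in\Sigma$ and consider a zero of $F^j_{s,t}$. If $z=0$ then $w=0$. Otherwise $s>0$ and $z_i=1/s\ge1$ for some $i$. Choose $l$ with $|t_l|=1$. The equation for $w^{il}$ forces its $m$th coordinate to be $\eta z_i(t_lz_i)^m$, and this sequence is not in $\ell^2$.

Hence $F^j_{s,t}\in\mathcal Q_\epsilon$ for $(s,t)\in\Sigma$. Theorem 2.1 with $\delta=1/2$ proves (a). For (b), take $k=1$ and $x_0=\alpha_1/2$. ■

**Corollary 3.2**

Suppose that at each step an iteration selects one of finitely many explicit formulas by an arbitrary rule. Start it at $0$. Then for every $i$ there is $F\in\mathcal Q_\epsilon$ for which $x_i$ is undefined or $\|x_i-\alpha\|\ge1/2$.

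**Proof**

The iterate $x_i$ is the value of one of finitely many explicit formulas. ■

The selection rule may use norms, inner products or even the solution itself. For example, it may choose a step length from a finite list.

We can now state the optimal radius. Let $\mathcal F(A,R)$ consist of the pairs $(F,\alpha)$ such that $F\in\mathcal E$, the point $\alpha$ is a simple zero and the only zero in $\|x-\alpha\|<R$, and $A_2(\Gamma)\le A$ for all $\Gamma<R$.

**Definition 3.1**

The *optimal explicit radius* $\Gamma_N(A,R)$ is the supremum of those $\Gamma$ with the following property. For each $\delta>0$, one explicit formula finds $\alpha$ within $\delta$ for all $(F,\alpha)\in\mathcal F(A,R)$ and all $x_0$ with $\|x_0-\alpha\|\le\Gamma$. ■

**Theorem 3.5**

Let $A>0$ and $AR\ge\sqrt2$. Then

$$\Gamma_\infty(A,R)=\frac1{2A},\tag{3.5}$$

including the case $R=\infty$. For $2\le N<\infty$ and $R<\infty$,

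$$\frac1{2A}\le\Gamma_N(A,R)\le\frac{(AR)^{2^{1-N}}}{\sqrt2\,A}.\tag{3.6}$$

**Proof**

Both lower bounds follow from Theorem 3.2. Dilating the variable in Theorem 3.4(b) gives $\Gamma_\infty(A,R)\le(1+\epsilon)/(2A)$ for every $\epsilon>0$. This proves (3.5).

For finite $N$ we use repeated squaring. Put $a=A/\sqrt2$ and define $b$ by $ab=(aR)^{2^{1-N}}$, so that $ab\ge1$. In coordinates $(\xi,y_1,\dots,y_{N-1})$, let $z=\xi$ for $j=0$ and $z=b-\xi$ for $j=1$. For scalar $t$ define

$$F^j_{s,t}=\big(z-sz^2/b,\ \ y_1-taz^2,\ \ y_2-tay_1^2,\ \dots,\ y_{N-1}-tay_{N-2}^2\big).$$

Condition (2.2) holds, since $z-z^2/b=\xi-\xi^2/b$. Let $\alpha_j$ be the zero $z=0$, $y=0$. The derivative there is unitary, and the quadratic part has norm at most $(b^{-2}+a^2)^{1/2}\le A$.

For $s=0$ there is no other zero. For $s>0$ and $|t|=1$, the only other zero has $z=b/s$ and

$$a|y_{N-1}|=(ab/s)^{2^{N-1}}\ge aR.$$

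Thus $(F^j_{s,t},\alpha_j)\in\mathcal F(A,R)$ for $(s,t)\in\Sigma$. Apply Theorem 2.1 with $k=1$, $\delta=b/2$ and $x_0=(\alpha_0+\alpha_1)/2$. It gives $\Gamma_N(A,R)\le b/2$, which implies (3.6). ■

Already for two equations, the radius $R/2$ of the interpolatory iterations is replaced by $O(\sqrt{R/A})$. If $AR\ge2$ and $N\ge1+\log_2\log_2(AR)$, the optimal explicit radius lies between $1/(2A)$ and $\sqrt2/A$.

**Remark 3.2**

Some of these conclusions carry over to real problems. Consider an iteration built only from evaluation of derivatives, insertion of vectors into multilinear maps, composition and inversion of operators, and linear combinations with constant real coefficients. Apply it to a complex operator regarded as a real one. It produces the same iterates as its complex version, which is explicit. For such iterations, the negative results above hold in real dimension $2N$. ■

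## 4. NECESSITY OF THE HYPOTHESES

We show that Theorem 3.1 fails for one equation, and that it fails if conjugation is allowed. The first assertion is a uniform version of the classical theorem of König [1884]; see also Buff and Henriksen [03]. The second parallels Shub and Smale [86].

**Theorem 4.1**

Let $N<\infty$, let $\mathcal K\subset\mathcal U$ be compact, and let $\Gamma>0$. There are $n$ and an iteration $\varphi$, using only $x,F(x),\dots,F^{(n-1)}(x)$, such that

$$\|\varphi(F,x)-\alpha\|\le\tfrac12\|x-\alpha\|\qquad\text{for }F\in\mathcal K,\ \|x-\alpha\|\le\Gamma.$$

(a) If $N=1$, then $\varphi$ can be a rational function of these data.

(b) For every finite $N$, it can be a polynomial in these data and their conjugates.

**Proof**

A simple zero persists under perturbation, so $\alpha$ and $T=F'(\alpha)$ depend continuously on $F\in\mathcal K$.

(a) Write $1/F(z)=1/(T(z-\alpha))+g(z)$. The function $g$ is entire. By the maximum principle it is bounded on each disc, uniformly over $\mathcal K$. Let $c_j$ be the $j$th Taylor coefficient of $1/F$ at $x\neq\alpha$, and put $e=\alpha-x$. Cauchy's estimate for $g$ on the disc of radius $2\Gamma$ about $x$ gives

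$$c_j=-T^{-1}e^{-j-1}(1+\epsilon_j),\qquad|\epsilon_j|\le K2^{-j},$$

with $K$ independent of $F$, $x$ and $j$. König's iteration $\varphi=x+c_{n-2}/c_{n-1}$ therefore satisfies $|\varphi-\alpha|=O(2^{-n})|e|$.

Each $d_j=F(x)^{j+1}c_j$ is a polynomial in $F(x),\dots,F^{(j)}(x)$, equal to $(-T)^j$ at $x=\alpha$. So $\varphi=x+F(x)d_{n-2}/d_{n-1}$ is rational and is also defined at $\alpha$.

(b) On the compact set $X=\{(F,x):F\in\mathcal K,\ \|x-\alpha\|\le\Gamma\}$ define the matrix

$$B_0=T^{-1}+\frac{(x-\alpha-T^{-1}F(x))\,F(x)^*}{\|F(x)\|^2},$$

with $B_0=T^{-1}$ at $x=\alpha$. The second term is $O(\|x-\alpha\|)$ uniformly, so $B_0$ is continuous on $X$. Also $B_0F(x)=x-\alpha$. Choose $K$ with $\|F(x)\|\le K\|x-\alpha\|$ on $X$.

The coordinates of $x$ and the derivatives of $F$ at $x$ separate the points of $X$. By the Stone–Weierstrass theorem there is a matrix polynomial $B$ in finitely many of them and their conjugates with $\|B-B_0\|\le1/(2K)$. Put $\varphi=x-BF(x)$. Then $\varphi-\alpha=(B_0-B)F(x)$, which proves the estimate. ■

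Two questions remain open. We do not know the exact order of $\Gamma_N(A,R)$ for fixed finite $N\ge2$. Nor do we know whether, for fixed finite $N\geq2$, the number of formulas required in Theorem 3.1 can be made arbitrarily large, as it can for $N=\infty$.

## REFERENCES

Bedford and Pambuccian [98] Bedford, E. and Pambuccian, V., "Dynamics of Shift-like Polynomial Diffeomorphisms of $\mathbb C^N$," *Conform. Geom. Dyn.*, 2 (1998), 45–55.

Buff and Henriksen [03] Buff, X. and Henriksen, C., "On König's Root-Finding Algorithms," *Nonlinearity*, 16 (2003), 989–1015.

Grabbel, Srkalovic and Schleicher [26] Grabbel, T., Srkalovic, N. and Schleicher, D., "The Ehrlich–Aberth Root Finder Is Not Generally Convergent," arXiv:2611.02143, 2026.

Hunt and Murray [78] Hunt, L. R. and Murray, J. J., "$q$-Plurisubharmonic Functions and a Generalized Dirichlet Problem," *Michigan Math. J.*, 25 (1978), 299–316.

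Jang and Ryu [26] Jang, U. and Ryu, E. K., "Higher-Order Derivatives Do Not Accelerate the Computation of Fixed Points," arXiv:2607.05947, 2026.

König [1884] König, J., "Ueber eine Eigenschaft der Potenzreihen," *Math. Ann.*, 23 (1884), 447–449.

McMullen [87] McMullen, C., "Families of Rational Maps and Iterative Root-Finding Algorithms," *Ann. of Math.*, 125 (1987), 467–493.

Reinke, Schleicher and Stoll [23] Reinke, B., Schleicher, D. and Stoll, M., "The Weierstrass–Durand–Kerner Root Finder Is Not Generally Convergent," *Math. Comp.*, 92 (2023); arXiv:2004.04777.

Rheinboldt [78] Rheinboldt, W. C., "An Adaptive Continuation Process for Solving Systems of Nonlinear Equations," *Banach Center Publ.*, 3 (1978), 129–142.

Rosay and Rudin [88] Rosay, J.-P. and Rudin, W., "Holomorphic Maps from $\mathbb C^n$ to $\mathbb C^n$," *Trans. Amer. Math. Soc.*, 310 (1988), 47–86.

Shub and Smale [86] Shub, M. and Smale, S., "On the Existence of Generally Convergent Algorithms," *J. Complexity*, 2 (1986), 2–11.

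Słodkowski [84] Słodkowski, Z., "The Bremermann–Dirichlet Problem for $q$-Plurisubharmonic Functions," *Ann. Scuola Norm. Sup. Pisa*, 11 (1984), 303–326.

Smale [87] Smale, S., "On the Topology of Algorithms, I," *J. Complexity*, 3 (1987), 81–89.

Traub and Woźniakowski [76] Traub, J. F. and Woźniakowski, H., "Optimal Radius of Convergence of Interpolatory Iterations for Operator Equations," Dept. of Computer Science Report, Carnegie-Mellon University, 1976.

Traub and Woźniakowski [79] Traub, J. F. and Woźniakowski, H., "Convergence and Complexity of Newton Iteration for Operator Equations," *J. ACM*, 26 (1979), 250–258.

Wasilkowski [80] Wasilkowski, G. W., "Can Any Stationary Iteration Using Linear Information Be Globally Convergent?," *J. ACM*, 27 (1980), 263–269.
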